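# Optimal Error Bounds for Scalar Fields over Point Cloud Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** How accurately can the persistence diagram of a $c$-Lipschitz function be recovered from its values on an $\varepsilon$-sample and from the distances between the sample points? On a compact Riemannian manifold of convexity radius $\varrho$, Chazal, Guibas, Oudot and Skraba achieve an error of $4c\varepsilon$ when $\varepsilon<\varrho/4$. By delaying the long edges in a nested pair of Rips filtrations, we reduce the error in degree $k$ to $(\frac32-\frac1{k+2})c\varepsilon$, under the weaker condition $\varepsilon\le\varrho/3$ and with no dependence on curvature. The result holds in all compact geodesic spaces whose distance functions are convex up to radius $\varrho$. For this class we prove that no estimator has a smaller constant, in any degree. A variant that does not need the value of $c$ has error $2c\varepsilon$.

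**Key-words:** Persistent homology, Vietoris-Rips complexes, Convexity radius, Minimax error

## 1 Introduction

Imagine a network of thermometers that know only their mutual distances, and whose readings suggest a faint hot spot. Is the hot spot real, or could it be an effect of the gaps between the sensors? And how densely must the sensors be deployed if every feature of a given prominence is to be certified?

Both questions ask for an error bar in the following problem. An unknown $c$-Lipschitz function $f$ is defined on an unknown space $\mathbb X$. We are given the values of $f$ on a finite $\varepsilon$-sample $L$, together with the distance matrix of $L$, and we must approximate the persistence diagram of $f$. Chazal, Guibas, Oudot and Skraba [6, Theorem 3.1] solved this problem on compact Riemannian manifolds of convexity radius $\varrho>4\varepsilon$. For $2\varepsilon\le\delta<\varrho/2$, their pair of Rips filtrations at scales $\delta$ and $2\delta$ has bottleneck error at most $2c\delta$, which is $4c\varepsilon$ at best.

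We ask what the smallest possible error is. Put
$$C_k=\frac32-\frac1{k+2}.$$
Our main result (Theorem 3.1) gives the following guarantees on the same manifolds.

| Estimator | Degree | Sampling condition | Error |
|---|---|---|---|
| Pair of [6] | all | $\varepsilon<\varrho/4$ | $4c\varepsilon$ |
| Delayed pair, $c$ unknown | all | $\varepsilon\le\varrho/3$ | $2c\varepsilon$ |
| Delayed pair, $c$ known | $0$ | $\varepsilon\le\varrho/2$ | $c\varepsilon$ |
| Delayed pair, $c$ known | $k\ge1$ | $\varepsilon\le\frac{k+1}{3k+1}\varrho$ | $C_k\,c\varepsilon$ |

In [6] the error is governed by the larger of the two scales. However, the long edges serve only to kill spurious cycles, and this can be done late. We delay them until they no longer contribute to the error.

The proof uses only the convexity of small balls and of distance functions on them. Among spaces with these properties, $C_k$ is the exact minimax constant for every $k$ (Theorem 5.1). The examples that show this lie in normed spaces. Among Riemannian manifolds alone our lower bound is $c\varepsilon$, which is sharp in degree $0$ and within a factor $3/2$ in all degrees. As a by-product, a single Rips filtration suffices in degree $k$ once $\delta\ge\max(2,k+1)\,\varepsilon$ (Corollary 3.2).

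**Related work.** The theorem of [6] was extended to data with outliers by Buchet *et al.* [4]. André, Li, Loiseaux and Oudot [2] extended it to vector-valued functions on geodesic spaces with convex balls, keeping the bound $2c\delta$ and the range of $\delta$. They also proved statistical rates that are minimax up to logarithmic factors. Our concern is the exact constant in the deterministic problem. An asymmetric interleaving can be recentered by a translation, which is a standard device (see [9] on such interleavings). Applied to the proof in [6], it gives $\frac52c\varepsilon$.

Oudot and Waas [16] showed that a single Rips filtration recovers the persistent homotopy type, even under metric noise, at scales below $\pi/(2\sqrt\kappa)$ when the curvature is at most $\kappa$. Their error is at least $c(J\delta+\frac{2J}{1-J}e)$, for $\delta\ge\frac{1+J}{1-J}e$, where $e$ is the metric distortion and $J\ge\frac12$ is a Jung constant. With the value $e=2\varepsilon$ supplied by an $\varepsilon$-sample, this bound is at least $7c\varepsilon$. Our conclusions are homological only, but they have smaller error and no restriction involving curvature. Jung-type inequalities also underlie the quantitative forms [12, 14] of Latschev's theorem [13].

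We borrow several classical tools: Hausmann's geodesic simplices [10], the averaging estimate behind Bohnenblust's inequality [3], McShane's Lipschitz extension [15], and the nerve argument for Lebesgue's covering theorem (see [11] for that theorem). The delayed pair, its analysis and the matching examples are the contributions of this paper.

## 2 Background

Homology is singular, with coefficients in a field.

### 2.1 Convexity and samples

Let $(\mathbb X,d)$ be a compact geodesic space, with open balls $B(x,r)$. A subset is *convex* if any two of its points are joined by a unique shortest path in $\mathbb X$ and this path stays in the subset.

- $\mathbb X$ has *convex balls up to $\varrho$* if all open balls of radius at most $\varrho$ are convex. Closed balls of radius less than $\varrho$ are then convex too. By uniqueness and the Arzelà–Ascoli theorem, shortest paths of length less than $\varrho$ depend continuously on their endpoints.
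- $\mathbb X$ is *$\varrho$-convex* if, in addition, each function $d(x,\cdot)$ is convex along every constant-speed shortest path contained in $B(x,\varrho)$.

A compact Riemannian manifold, possibly with boundary, has convex balls up to its strong convexity radius $\varrho_c(\mathbb X)$, the quantity used in [6]. We take manifolds to be connected, since components can be treated separately. A compact convex subset of a strictly convex normed space is $\varrho$-convex for every $\varrho$.

A finite set $L\subseteq\mathbb X$ is an *$\varepsilon$-sample* if $d(x,L)<\varepsilon$ for all $x\in\mathbb X$.

### 2.2 Complexes and filtrations

For $f:\mathbb X\to\mathbb R$, put $F_\alpha=\{f\le\alpha\}$ and $L_\alpha=L\cap F_\alpha$. Write $H_k(f)$ for the persistence module $\{H_k(F_\alpha)\}_\alpha$.

For $S\subseteq L$, the Rips complex $R_\delta(S)$ consists of the subsets of diameter less than $\delta$. The Čech complex $\check C_\delta(S)$ consists of the subsets contained in some open ball of radius $\delta$. The *flag complex* of a graph consists of its cliques.

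We identify a complex with its geometric realization. A point is then a probability vector $t=(t_p)$ whose support $\operatorname{supp}t$ is a simplex.

### 2.3 Interleavings and stability

Two persistence modules $M,N$ are *$(a,b)$-interleaved* if there are maps $M_\alpha\to N_{\alpha+a}$ and $N_\alpha\to M_{\alpha+b}$, natural in $\alpha$, whose two composites are the structure maps of $M$ and $N$. The case $a=b$ is the usual $a$-interleaving.

A module is *tame* if its structure maps between distinct indices have finite rank. The isometry theorem [5] states that the bottleneck distance between the diagrams of two tame modules is the infimum of the $a$ for which they are $a$-interleaved.

If $a\le b$, an $(a,b)$-interleaving yields a $b$-interleaving. It is also an $\frac{a+b}2$-interleaving between $M$ and $\{N_{\alpha-(b-a)/2}\}_\alpha$. The diagram of this last module is that of $N$ *translated by* $\frac{b-a}2$ in both coordinates.

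## 3 Structural properties

Fix scales $\delta\le\delta'$ and a function $g:L\to\mathbb R$. Let $A_\alpha=R_\delta(L_\alpha)$. Let $D_\alpha$ be the flag complex on the vertex set $L_\alpha$ with the following edges $pq$:

- all *short* edges, those with $d(p,q)<\delta$;
- the *long* edges, those with $\delta\le d(p,q)<\delta'$, for which $g(p)\le\alpha$ or $g(q)\le\alpha$.

Both families increase with $\alpha$, and $A_\alpha\subseteq D_\alpha\subseteq R_{\delta'}(L_\alpha)$. We call them the *delayed pair*, and we consider the persistence module
$$\Gamma_\alpha=\operatorname{im}\big(H_k(A_\alpha)\to H_k(D_\alpha)\big).$$

**Theorem 3.1** *Let $\mathbb X$ be a compact Riemannian manifold, possibly with boundary, with $\varrho=\varrho_c(\mathbb X)$, or more generally a $\varrho$-convex space. Let $f$ be $c$-Lipschitz, let $L$ be an $\varepsilon$-sample, and let $k\ge0$ and $\delta\ge2\varepsilon$. Make one of the following choices:*

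*(A)* $\quad r=\delta,\qquad \delta'=\delta+\varepsilon,\qquad g(p)=\max\{f(q):q\in L,\ d(p,q)<\delta'\}$;

*(B)* $\quad r=\frac{k+1}{k+2}\delta,\qquad \delta'=\max\{\delta,\ \frac k{k+1}\delta+\varepsilon\},\qquad g(p)=f(p)+c(\delta'-r)$.

*If $\delta'\le\varrho$, then $H_k(f)$ and $\Gamma$ are $(c\varepsilon,cr)$-interleaved. Hence the diagram of $\Gamma$ lies within bottleneck distance $cr$ of the $k$th diagram of $f$. After translation by $c(r-\varepsilon)/2$, it lies within $c(r+\varepsilon)/2$. For (A), it is enough that $\mathbb X$ have convex balls up to $\varrho$.*

Taking $\delta=2\varepsilon$ gives the table of Section 1. In particular, (B) then has $c(r+\varepsilon)/2=C_k\,c\varepsilon$. When $\delta\ge(k+1)\varepsilon$, choice (B) has no long edges, and we obtain the following. That one Rips graph suffices in degree $0$ was already observed in [6].

**Corollary 3.2** *For $\mathbb X,f,L$ as in Theorem 3.1 and $\max(2,k+1)\,\varepsilon\le\delta\le\varrho$, the modules $H_k(f)$ and $\{H_k(R_\delta(L_\alpha))\}_\alpha$ are $(c\varepsilon,\frac{k+1}{k+2}c\delta)$-interleaved.*

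Section 3.1 collects the geometric facts we need, Section 3.2 proves the theorem, and Section 3.3 gives some extensions.

### 3.1 Preliminaries: distance functions and geodesic simplices

For manifolds without boundary, the next lemma reflects the classical relation between convexity and focal points (see [8]). We give a proof that also covers boundaries.

**Lemma 3.3** *A compact Riemannian manifold, possibly with boundary, that has convex balls up to $\varrho$ is $\varrho$-convex.*

**Proof.** By Alexander, Berg and Bishop [1], such a manifold is locally $\mathrm{CAT}(\kappa)$ for some finite $\kappa>0$. The value of $\kappa$ will not matter.

Let $\gamma$ be a unit-speed shortest path in $B(x,\varrho)$, and put $u(s)=d(x,\gamma(s))$. Fix an interior parameter $s$ and a small $\tau>0$. Name the points $\gamma(s\pm\tau)$ as $a,b$ so that $d(x,a)\le d(x,b)$. Let $b'$ be the point of the shortest path from $x$ to $b$ with $d(x,b')=d(x,a)$. Then
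$$d(b,b')=d(x,b)-d(x,a)\le2\tau .$$
Let $y$ be the midpoint of $a$ and $b'$. Since closed balls are convex, $d(x,y)\le d(x,a)$.

The triangle $abb'$ has sides of length at most $4\tau$. On the sphere of curvature $\kappa$, the map that halves geodesics issuing from a given point is $(\frac12+O(\tau^2))$-Lipschitz on the ball of radius $4\tau$ about that point. Triangle comparison therefore gives $d(\gamma(s),y)\le\frac12d(b,b')+O(\tau^3)$. Hence
$$u(s)\le d(x,a)+\tfrac12d(b,b')+O(\tau^3)=\tfrac12\big(u(s-\tau)+u(s+\tau)\big)+O(\tau^3).$$
For $\eta>0$, it follows that $u(s)+\eta s^2$ minus any affine function has no interior local maximum. So $u(s)+\eta s^2$ is convex, and letting $\eta\to0$ shows that $u$ is convex. □

The next map is that of Hausmann [10].

**Lemma 3.4** *Let $\mathbb X$ have convex balls up to $\varrho$. There is a continuous map $T:R_\varrho(L)\to\mathbb X$ such that, whenever $\operatorname{supp}t\subseteq B(x,\varrho)$,*
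$$d(x,T(t))\le\max_{p\in\operatorname{supp}t}d(x,p).\tag{1}$$
*If $\mathbb X$ is $\varrho$-convex and $t$ lies in the $j$-skeleton, then some $p\in\operatorname{supp}t$ satisfies*
$$d(p,T(t))\le\tfrac j{j+1}\operatorname{diam}(\operatorname{supp}t).\tag{2}$$

**Proof.** Order $L$, put $T(p)=p$ on vertices, and proceed by induction on the skeleta. If $t$ is not a vertex, let $q$ be the last vertex of its support and write $t=(1-t_q)t'+t_q\,q$. By (1) applied to $t'$ with $x=q$, we have $d(q,T(t'))<\varrho$. Let $T(t)$ be the point at fraction $t_q$ along the shortest path from $T(t')$ to $q$. This extends the map on the faces, and it is continuous because these paths vary continuously. Inequality (1) passes from $t'$ to $t$ by convexity of closed balls.

If $\mathbb X$ is $\varrho$-convex, the same induction gives $d(x,T(t))\le\sum_qt_q\,d(x,q)$. Take for $x$ a vertex $p$ of largest weight. Then $t_p\ge\frac1{j+1}$, and (2) follows. □

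In the other direction we use a partition of unity. Write $a_+=\max(a,0)$, and define $\varphi:\mathbb X\to R_{2\varepsilon}(L)$ by
$$\varphi(x)_p=\frac{(\varepsilon-d(x,p))_+}{\sum_{q\in L}(\varepsilon-d(x,q))_+}.\tag{3}$$
This map is continuous, and $\operatorname{supp}\varphi(x)=L\cap B(x,\varepsilon)$.

### 3.2 Proof of Theorem 3.1

Both cases follow from one technical statement.

**Lemma 3.5** *Let $\mathbb X$ have convex balls up to $\varrho$, let $f$ be $c$-Lipschitz, and let $L$ be an $\varepsilon$-sample. Let $2\varepsilon\le\delta\le\delta'\le\varrho$ and $r\ge\varepsilon$, and put $r_0=\min(r,\delta'-\varepsilon)$. Assume that:*

*(a) every $t$ in the $k$-skeleton of $R_\delta(L)$ has some $p\in\operatorname{supp}t$ with $d(p,T(t))<r_0$;*

*(b) every $t$ in the $(k+1)$-skeleton of $R_\delta(L)$ has some $p\in\operatorname{supp}t$ with $d(p,T(t))<r$;*

*(c) for every $p\in L$, we have $g(p)\le f(p)+c(r+\varepsilon)$, and $f\le g(p)+cr$ on $B(p,\delta')$.*

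*Then $H_k(f)$ and $\Gamma$ are $(c\varepsilon,cr)$-interleaved.*

**Proof.** *Step 1: the maps.* Since $f$ is $c$-Lipschitz and $\delta\ge2\varepsilon$, the map $\varphi$ sends $F_\alpha$ into $A_{\alpha+c\varepsilon}$. It therefore induces
$$\mu_\alpha:H_k(F_\alpha)\to\Gamma_{\alpha+c\varepsilon}.$$

We claim that $T$ sends the $(k+1)$-skeleton of $D_\alpha$ into $F_{\alpha+cr}$. Let $t$ lie in this skeleton. If $\operatorname{supp}t$ has no long edge, then by (b) the point $T(t)$ is within $r$ of $L_\alpha$, so $f(T(t))\le\alpha+cr$. Otherwise $\operatorname{supp}t$ contains a vertex $p$ with $g(p)\le\alpha$. By (1) we have $T(t)\in B(p,\delta')$, and (c) gives $f(T(t))\le\alpha+cr$. This proves the claim.

A complex has the same $H_k$ as its $(k+1)$-skeleton, so $T$ induces a map $H_k(D_\alpha)\to H_k(F_{\alpha+cr})$. Let $\nu_\alpha$ be its restriction to $\Gamma_\alpha$. Both $\mu$ and $\nu$ are natural, because $\varphi$ and $T$ do not depend on $\alpha$. From now on put $\beta=\alpha+c(r+\varepsilon)$.

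*Step 2: the composite $\nu\mu$.* Any class of $H_k(F_\alpha)$ is the image of a class under a map $z:Z\to F_\alpha$, where $Z$ is a finite $k$-dimensional simplicial complex. After subdividing $Z$, take a simplicial approximation $z'$ of $\varphi\circ z:Z\to A_{\alpha+c\varepsilon}$. It is homotopic to $\varphi\circ z$, it takes values in the $k$-skeleton, and for all $y\in Z$
$$\operatorname{supp}z'(y)\subseteq\operatorname{supp}\varphi(z(y))\subseteq B(z(y),\varepsilon).$$
By (1), $d(z(y),T(z'(y)))<\varepsilon$. Shortest paths then give a homotopy from $z$ to $T\circ z'$ inside $F_{\alpha+c\varepsilon}\subseteq F_\beta$. So $\nu\mu$ is the structure map of $H_k(f)$.

*Step 3: the composite $\mu\nu$.* Every class of $\Gamma_\alpha$ is carried by the $k$-skeleton $A_\alpha^{(k)}$. It thus suffices to show that the inclusion $A_\alpha^{(k)}\to D_\beta$ is homotopic to $\varphi\circ T$.

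Define $\psi:A_\alpha^{(k)}\to A_\alpha^{(k)}$ by
$$\psi(t)_p=\frac{t_p\,\big(r_0-d(p,T(t))\big)_+}{\sum_qt_q\,\big(r_0-d(q,T(t))\big)_+}.\tag{4}$$
By (a), the denominator is positive, so $\psi$ is continuous. Since $\operatorname{supp}\psi(t)\subseteq\operatorname{supp}t$, it is linearly homotopic to the identity.

Now let $p\in\operatorname{supp}\psi(t)$ and $q\in\operatorname{supp}\varphi(T(t))$. Then $f(p)\le\alpha$, and
$$d(p,q)<r_0+\varepsilon\le\delta',\qquad f(q)\le f(p)+c(r+\varepsilon)\le\beta,\qquad g(p)\le\beta,$$
the last inequality by (c). So either $p=q$ or $pq$ is an edge of $D_\beta$. Each of the two supports is also a simplex of $A_\beta$. As $D_\beta$ is a flag complex, their union is a simplex of $D_\beta$. Hence $\psi$ and $\varphi\circ T$ are linearly homotopic in $D_\beta$, and $\mu\nu$ is the structure map of $\Gamma$. □

**Proof of Theorem 3.1.** By Lemma 3.3, the Riemannian case is part of the $\varrho$-convex case. We check the hypotheses of Lemma 3.5. In both cases $r\ge\delta/2\ge\varepsilon$.

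*Choice (A).* Here $r_0=r=\delta$, so (a) and (b) follow from (1) with $x$ any vertex of $\operatorname{supp}t$. Also $g(p)\le f(p)+c\delta'=f(p)+c(r+\varepsilon)$.

Given $x\in B(p,\delta')$, choose $x'$ on the shortest path from $p$ to $x$ with $d(p,x')<\delta$ and $d(x',x)\le\varepsilon$. Choose $q\in L$ with $d(q,x')<\varepsilon$. Then $d(p,q)<\delta'$ and $d(q,x)<2\varepsilon\le r$. So $f(x)\le f(q)+cr\le g(p)+cr$, which completes (c). Only the convexity of balls was used.

*Choice (B).* Here $r_0>0$ and $r_0\ge\frac k{k+1}\delta$. So (a) and (b) follow from (2) with $j=k$ and $j=k+1$. Since $\delta'\le\delta+\varepsilon\le2r+\varepsilon$, we have $g(p)\le f(p)+c(r+\varepsilon)$. Finally, on $B(p,\delta')$ we have $f\le f(p)+c\delta'=g(p)+cr$.

This proves the interleavings. Applying (A) to arbitrarily dense samples shows that every structure map of $H_k(f)$ between distinct indices factors through a finite-dimensional space. So $H_k(f)$ is tame, and the bottleneck bounds follow from Section 2.3. □

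### 3.3 Noise, vector values and nearly flat manifolds

Suppose the values of $f$ on $L$ are known only up to an error $\zeta$. Then $g$ also changes by at most $\zeta$. The perturbed and exact pairs are therefore $\zeta$-interleaved by inclusions, and the bottleneck bounds of Theorem 3.1 grow by at most $\zeta$.

The proof of the interleaving never uses that the levels are totally ordered. It applies unchanged to maps $f:\mathbb X\to\mathbb R^n$ that are $c$-Lipschitz for the sup norm, with maxima, inequalities and shifts read coordinatewise. Choice (A) thus improves the bound of [2] for such maps from $2c\delta$ to $c\delta$.

When the manifold is known to be nearly flat at the sampling scale, the constant can be lowered further. For $\sigma\subseteq L$, put
$$v(\sigma)^2=\max_t\ \tfrac12\sum_{p,q\in\sigma}t_pt_q\,d(p,q)^2,$$
where $t$ ranges over the probability vectors on $\sigma$. Let $E_s(S)$ be the complex of subsets $\sigma\subseteq S$ with $v(\sigma)<s$. It depends only on the distance matrix.

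**Proposition 3.6** *Let $\mathbb X,f,L$ be as in Theorem 3.1, with $\mathbb X$ Riemannian. Let $1\le\lambda\le2^{1/3}$ and $\lambda^4\varepsilon<\varrho$. Suppose that every ball of radius $4\varepsilon$ has a bijection $u$ onto a convex Euclidean set with $d(x,y)\le|u(x)-u(y)|\le\lambda\,d(x,y)$. Then the image module of the pair $E_{\lambda\varepsilon}(L_\alpha)\subseteq E_{\lambda^3\varepsilon}(L_\alpha)$ is $\lambda^4c\varepsilon$-interleaved with $H_k(f)$, for all $k$.*

**Proof.** For Euclidean points, the quantity being maximized equals $\min_x\sum_pt_p|x-p|^2$. By the minimax theorem, $v$ is then the radius of the smallest enclosing ball, whose center lies in the convex hull. This is the usual dual description of that ball.

Let $s\le2\varepsilon$. If $\sigma\subseteq B(x,s)$, then $v(\sigma)\le v(u(\sigma))<\lambda s$. Conversely, if $v(\sigma)<s$, then $\operatorname{diam}\sigma<2s\le4\varepsilon$, so $\sigma$ lies in the domain of some $u$, and $v(u(\sigma))<\lambda s$. Pulling back the center of the enclosing ball places $\sigma$ in an open ball of radius $\lambda s$. So on each $L_\alpha$,
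$$\check C_\varepsilon\subseteq E_{\lambda\varepsilon}\subseteq\check C_{\lambda^2\varepsilon}\subseteq E_{\lambda^3\varepsilon}\subseteq\check C_{\lambda^4\varepsilon}.$$
Lemma 3.5 of [6] states that two filtrations nested in this way between Čech filtrations of radii $\varepsilon\le\varepsilon'\le\varepsilon''<\varrho$ have an image module that is $c\varepsilon''$-interleaved with $H_k(f)$. □

On a fixed closed manifold, rescaled normal coordinates give $\lambda=1+O(\varepsilon^2)$ as $\varepsilon\to0$.

## 4 Algorithm

The input consists of the distance matrix, the values of $f$ on $L$, and the numbers $\varepsilon,c,k$. With $\delta=2\varepsilon$ and choice (B), the algorithm has three steps.

1. Build the $(k+1)$-skeleton of $R_{\delta'}(L)$. A vertex $p$ enters $D$ at time $f(p)$. A short edge $pq$ enters at $\max(f(p),f(q))$, and a long edge at $\max\{f(p),f(q),\min(g(p),g(q))\}$. A higher simplex enters with its last edge.
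2. The simplices without long edges form the subfiltration $A$, with the same entry times. Compute the diagram of $\Gamma$ by the image persistence algorithm of [7].
3. Translate the diagram by $\frac k{2(k+2)}c\varepsilon$.

Step 2 takes $O(N^3)$ field operations, where $N$ is the number of simplices built. Since $\delta'\le3\varepsilon$, these all belong to the complex $R_{4\varepsilon}(L)$ used in [6]. If $c$ is unknown, use choice (A) and omit step 3.

## 5 Lower bounds

An *estimator* is any map that assigns a diagram to a distance matrix and a vector of values. It may depend on $c$, $\varepsilon$ and $k$, and it need not be computable. Its *error* is the bottleneck distance from its output to the $k$th diagram of $f$.

**Theorem 5.1** *Fix $k\ge0$, numbers $c,\varepsilon,\varrho>0$, and an estimator.*

*(i) For every $C<C_k$, the error exceeds $Cc\varepsilon$ for some $c$-Lipschitz function and some $\varepsilon$-sample on some $\varrho$-convex space. The space can be taken to be a simplex in a finite-dimensional strictly convex normed space.*

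*(ii) For every $C<1$, the same holds on a flat torus of dimension $k+2$ and convexity radius at least $\varrho$. This remains true if the estimator is given the torus and the positions of the samples.*

Together with Theorem 3.1, part (i) shows that the minimax error over $\varrho$-convex spaces is exactly $C_k\,c\varepsilon$ whenever $\varepsilon\le\varrho/3$.

### 5.1 Preliminaries: two functions with the same data

**Lemma 5.2** *Let $f,f'$ be tame functions, possibly on different spaces, and let $0<\Lambda\le3$. Suppose that $\{f\le0\}$ is contractible. Suppose also that $\{f'\le-3\}$ contains a $k$-sphere $\Sigma$ whose inclusion in $\{f'<\Lambda\}$ is injective on $H_k$. Then the $k$th diagrams of $f$ and $f'$ are at bottleneck distance at least $\Lambda$.*

**Proof.** Otherwise the modules are $e$-interleaved for some $e<\Lambda$. The map $H_k(\{f'\le-e\})\to H_k(\{f'\le e\})$ then factors through $H_k(\{f\le0\})$. But its rank is at least $\dim H_k(\Sigma)$, which exceeds $\dim H_k(\text{point})$. □

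Below, $\|\cdot\|$ is the sup norm, $m=k+1$, and $\eta>0$ is small. Let $W=[-8,8]^m$. For $w\in W$, let $\bar w$ be its coordinatewise truncation to $[-2,2]^m$, and let $h(w)=(\|w\|-2)_+$. Thus $h=6$ on $\partial W$.

Suppose we are given two convex polytopes $Y,Y'$, a finite set $Q\subseteq Y$, a distance-preserving map $q\mapsto q'$ from $Q$ into $Y'$, and a $1$-Lipschitz map $z:W\to Y$. Define
$$\begin{aligned}f(w,y)&=\|y-z(w)\|-h(w)&&\text{on }W\times Y,\\ f'(w,y)&=\min_{q\in Q}\big(\|q-z(w)\|+\|y-q'\|\big)-h(w)&&\text{on }W\times Y'.\end{aligned}\tag{5}$$
The second formula is McShane's extension in the variable $y$. Three properties are immediate.

- By the triangle inequality, $f(w,q)=f'(w,q')$ for all $w\in W$ and $q\in Q$.
- Both functions are $(1+\eta)$-Lipschitz for the norm $\|(w,y)\|_\eta=\max(\frac2\eta\|w\|,\|y\|)$.
- The set $\{f\le0\}$ deformation retracts, linearly in $y$, onto the graph of $z$. So it is contractible.

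### 5.2 Proof of Theorem 5.1

In each part we build two $(1+2\eta)$-Lipschitz functions, with $(1+2\eta)$-samples giving identical data, to which Lemma 5.2 applies. We will have $\Lambda=2C_k$ in (i) and $\Lambda=2$ in (ii).

This suffices. Multiply distances by $\varepsilon/(1+2\eta)$ and values by $c\varepsilon/(1+2\eta)^2$. The estimator returns the same diagram for both instances, so on one of them its error is at least $\frac\Lambda2c\varepsilon/(1+2\eta)^2$. Then take $\eta$ small.

**Proof of (i).** *The polytopes.* Put
$$Y=[-2,2]^{m+1},\qquad Q=\{-1,1\}^{m+1},\qquad z(w)=(\bar w,-2).$$
Let $q_0=(1,\dots,1)$, and put
$$Y'=\Big\{y\in\mathbb R^{Q\setminus\{q_0\}}:\ y_q\ge0,\ \sum_qy_q\le2\Big\},\qquad q_0'=0,\qquad q'=2e_q\ \ (q\ne q_0),$$
where the $e_q$ are the basis vectors. In both polytopes, distinct marked points are at distance exactly $2$.

Every point of $Y$ is within $1$ of a marked point, and the same holds in $Y'$. Indeed, a point of $Y'$ with all coordinates at most $1$ is within $1$ of the origin, and a point with $y_q>1$ is within $1$ of $2e_q$.

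Let $\Sigma=\partial W\times\{0\}\subseteq W\times Y'$. On this $k$-sphere, $f'=\|q_0-z(w)\|-6=-3$.

*The sphere survives until $\Lambda=3-\frac2{m+1}=2C_k$.* On $U=\{f'<\Lambda\}$, consider the weights
$$\lambda_q(w,y)=\big(\Lambda-\|q-z(w)\|-\|y-q'\|\big)_+ .$$
By (5), $h+\sum_q\lambda_q>0$ on $U$. Writing $\hat q$ for the first $m$ coordinates of $q$, we get a continuous map
$$\Phi:U\to[-1,1]^m,\qquad\Phi(w,y)=\frac{h(w)\,\bar w/2+\sum_q\lambda_q\,\hat q}{h(w)+\sum_q\lambda_q}.$$
We make two observations.

1. *At most $m$ of the weights $\lambda_q$ are positive at any point.* Suppose $\lambda_q>0$. Then $\|q-z(w)\|<3$, so $q\ne q_0$. The last coordinate gives $\|q-z(w)\|\ge1$. Hence $2-y_q\le\|y-q'\|<\Lambda-1$, that is, $y_q>\frac2{m+1}$. The coordinates of $y$ sum to at most $2$, so this holds for at most $m$ indices $q$.

2. *If $|w_j|>2$, then $\Phi_j=\operatorname{sign}w_j$.* Indeed $\bar w_j/2=\operatorname{sign}w_j$. Any $q$ with $q_j=-\operatorname{sign}w_j$ has $\|q-z(w)\|\ge3$, and so has weight zero.

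Where $h>0$, the second observation puts $\Phi$ on the boundary of the cube. Where $h=0$, the first puts $\Phi$ in the convex hull of at most $m$ vertices of the cube. There are finitely many such hulls, each of dimension less than $m$. So $\Phi$ misses some interior point $\xi$ of the cube.

For $w\in\partial W$, the second observation shows that $\Phi(w,0)$ and $w/8$ lie in a common facet of the cube. So $\Phi|_\Sigma$ is homotopic in $\mathbb R^m\setminus\{\xi\}$ to the homotopy equivalence $w\mapsto w/8$. Therefore $H_k(\Sigma)\to H_k(U)$ is injective.

*Making the norms strictly convex.* Choose a finite set $N\subseteq W$ that is $\frac\eta2$-dense. Let $(P,S)$ be either $(W\times Y,\ N\times Q)$ or $(W\times Y',\ N\times Q')$, where $Q'=\{q':q\in Q\}$. For the norm $\|\cdot\|_\eta$, every point of $P$ is within $1$ of $S$, and the two sets $S$ have the same distance matrix.

Let $V$ be the union of $S$ and the vertex set of $P$. Let $\mathbb X$ be the standard simplex of $\mathbb R^V$, and let $\pi$ be the linear map $e_v\mapsto v$, which sends $\mathbb X$ onto $P$. Give $\mathbb R^V$ the norm
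$$\|\pi x\|_\eta+\eta\|x\|_2 .$$
It is strictly convex because its second term is. So $\mathbb X$ is $\varrho$-convex for every $\varrho$.

The set $L=\{e_v:v\in S\}$ is a $(1+2\eta)$-sample of $\mathbb X$. Every distance between distinct sample points has grown by exactly $\eta\sqrt2$, so the two distance matrices are still equal. The functions $f\circ\pi$ and $f'\circ\pi$ are $(1+\eta)$-Lipschitz and agree on corresponding samples.

Finally, triangulate $P$ without new vertices, and extend $v\mapsto e_v$ linearly on each simplex. This gives a continuous section $\iota$ of $\pi$. The linear homotopy from $x$ to $\iota(\pi x)$ preserves $\pi$. Hence $\{f\circ\pi\le0\}$ is contractible, and $\iota(\Sigma)$ injects on $H_k$ into $\pi^{-1}(U)$. Lemma 5.2 applies. □

**Proof of (ii).** Take $Y=Y'=[-1,1]$, $Q=\{-1,1\}$, $q'=q$ and $z(w)=\bar w_1/2$. Then (5) gives
$$f'(w,y)=2-|y+z(w)|-h(w),$$
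which is at most $-4$ on $\Sigma=\partial W\times\{0\}$. The map $\Phi(w,y)=w+2y\,e_1$ vanishes only at points where $h=0$ and $z(w)=-y$, and there $f'=2$. So $\Phi$ sends $\{f'<2\}$ into $\mathbb R^m\setminus\{0\}$. It restricts to $w\mapsto w$ on $\Sigma$, so $\Sigma$ injects on $H_k$ into $\{f'<2\}$.

Give $\mathbb R^m\times\mathbb R$ the Euclidean norm $\big(\frac4{\eta^2}\|w\|_2^2+y^2\big)^{1/2}$, which dominates $\|\cdot\|_\eta$. Let $\pi$ be the nearest-point projection onto the box $P=W\times[-1,1]$. Replace $f$ by
$$\min\big(3,\ f\circ\pi+\eta\,d(\cdot,P)\big),$$
and do the same for $f'$. The new functions are $(1+2\eta)$-Lipschitz, agree where $|y|\ge1$, and equal $3$ outside a compact set. Below level $3$, their sublevel sets deformation retract onto the old ones along the segments from $x$ to $\pi x$.

Enclose the compact set in a large cube centered at the origin, and identify opposite faces. This gives two functions on one flat torus, whose convexity radius is as large as we wish. A finite $\eta$-dense subset of $\{|y|\ge1\}$ is a $(1+2\eta)$-sample on which they agree. Lemma 5.2 applies with $\Lambda=2$. □

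### 5.3 The threshold for a single complex

Over $\varrho$-convex spaces, the condition $\delta\ge(k+1)\varepsilon$ of Corollary 3.2 cannot be relaxed.

**Proposition 5.3** *If $2\varepsilon\le\delta<(k+1)\varepsilon$, then some convex polytope in a strictly convex normed space has an $\varepsilon$-sample $L$ with $H_k(R_\delta(L))\ne0$. For $f=0$, the single Rips filtration then has infinite error.*

**Proof.** Note that $k\ge2$. After decreasing $\varepsilon$ if necessary, we have $k\varepsilon\le\delta<(k+1)\varepsilon$. Choose positive numbers $\ell<\delta$ and $b<\varepsilon$ with $\frac k{k+1}\ell+b>\delta$.

In $\mathbb R^{k+1}$ with the sup norm, let $\sigma=\{\ell e_0,\dots,\ell e_k\}$ and let $\Delta$ be its convex hull. Let $P=\Delta-[0,b]\,\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Choose a finite set $L^-\subseteq\Delta-b\mathbf 1$ dense enough to be an $\varepsilon$-sample of $P$, and put $L=\sigma\cup L^-$. Each point of $L^-$ has a coordinate at most $\frac\ell{k+1}-b$, so it is farther than $\delta$ from some vertex of $\sigma$. Thus $\sigma$ is a maximal simplex of $R_\delta(L)$.

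Identify the realization of $\sigma$ with $\Delta$, and define $\varphi:\Delta\to R_\delta(L^-)$ by (3) using $L^-$ alone. Every point of $\partial\Delta$ is within $\frac{k-1}k\ell<\delta-\varepsilon$ of a vertex of its support. So (4), with $T$ the identity and $r_0=\delta-\varepsilon$, defines a map $\psi$ on $\partial\Delta$. As in Step 3 of Lemma 3.5, linear homotopies in $R_\delta(L)$ join the inclusion of $\partial\Delta$ to $\psi$, and $\psi$ to $\varphi|_{\partial\Delta}$. They never use a simplex containing all of $\sigma$.

Since $\varphi$ is defined on all of $\Delta$, the cycle $\partial\sigma$ bounds in $R_\delta(L)\setminus\{\sigma\}$. So some $k$-cycle has coefficient $1$ on $\sigma$. It is not a boundary, because $\sigma$ is maximal.

Adding a small multiple of the Euclidean norm makes the norm strictly convex. This changes neither $R_\delta(L)$ nor the fact that $L$ is an $\varepsilon$-sample. □

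## Final remarks

The worst-case error of the problem posed in [6] is now known exactly, in every degree, over $\varrho$-convex spaces. Over Riemannian manifolds, the optimal constant is $1$ in degree $0$, and it tends to $1$ in every degree in the nearly flat regime of Proposition 3.6. For $k\ge1$ and no control on curvature, we have shown only that the Riemannian constant lies in $[1,C_k]$. We do not claim that the sampling condition $\varepsilon\le\varrho/3$, or the constant $2$ for unknown $c$, is optimal.
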